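\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Ts}{T_{\mathrm{suc}}}
\newcommand{\Tp}{T_{\mathrm{sim}}}

\begin{document}

\title{A Square-Root Law for Characteristic-Independent Linear Coded Caching with Sparse Random Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-server caching model of Mital, G\"und\"uz and Ling. Each of $K$ users caches a fraction $\mu$ of a library of $N\ge K$ files, and then connects to $\rho\ge2$ of $P$ servers at random. With successive transmissions and many users per server, their scheme has an average latency of order at least $P/(\rho\mu)$, however large the server storage. We determine how far this can be lowered in sparse networks by \textit{characteristic-independent} linear schemes, that is, those which can be realized over fields of infinitely many characteristics. If $\mu\le1/7$ and $K\ge C_0\rho^4P/\mu$ for an absolute constant $C_0$, every such scheme has an average latency of at least $P/(8\rho\sqrt{\mu})$. This bound allows caches coded across files, any subpacketization, and servers that store the whole library. If also $K^{1+\varepsilon}\le P^2/\rho^4$ with $0<\varepsilon\le1$, a two-round scheme meets the bound within a factor of $40/\sqrt{\varepsilon}$, with a relative storage overhead of $O(\sqrt{\mu/\varepsilon})$. For $\rho=2$, full storage and fixed $\mu\le 1/7$, we find the optimal order in this class for every growth rate $K\sim P^\kappa$, $\kappa>1$. The same orders, divided by $P$, hold for simultaneous transmissions. The lower bounds do not cover nonlinear schemes, or linear schemes that work only in small characteristic.
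\end{abstract}

\section{Introduction}

Coded caching turns the memories of the users into multicasting opportunities. When every user stores a fraction $\mu$ of the library, one server can satisfy any number of users by broadcasting fewer than $1/\mu$ files \cite{man,mandec}. In a dense wireless network, however, the library is held by many small base stations (SBSs). A user hears only a few of them, and does not know which ones when it fills its cache.

Mital, G\"und\"uz and Ling \cite{mgl} model this by connecting each of $K$ users to a random set of $\rho$ out of $P$ servers. They store the $N$ files with a maximum distance separable (MDS) code, which takes a capacity of $N/\rho$ files per server, and let every server run coded delivery for its own users. With many users per server, the latency of successive transmissions is then about $P/(\rho\mu)$. They also use any storage beyond $N/\rho$ to select the servers that deliver each multicast message, and observe numerically that the latency falls at first and then saturates. This leaves open how much spare storage is really worth, and at what level the latency must saturate.

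In this work, we show that the answer is a square root. We assume $N\ge K$, $\rho\ge2$ and $\mu\le1/7$, and we consider linear schemes that can be realized over fields of infinitely many characteristics. This class contains the schemes of \cite{man,mgl}, and it allows arbitrary linear coding in the user caches, in the server storage and in the delivery. Let $\Ts^\star$ be the optimal average latency in this class. Our main result is that
\begin{equation}\label{eq:main}
\Ts^\star\ \ge\ \frac{P}{8\rho\sqrt\mu}\qquad\text{if }K\ge \frac{C_0\rho^4P}{\mu},
\end{equation}
even when every server stores every file. Here $C_0$ is a large absolute constant. In sparse networks, by which we mean $K^{1+\varepsilon}\le P^2/\rho^4$ for a fixed $\varepsilon>0$, we match \eqref{eq:main} within a constant factor, using a storage capacity of only $(1+O(\sqrt\mu))N/\rho$. In this range the latency of \cite{mgl} can therefore be divided by a factor of order $1/\sqrt\mu$, and by no more within the class. For $\rho=2$ we also show how this improvement disappears as $K$ approaches $P^2$.

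The difficulty is that a sparse random topology has no bottleneck. Small sets of servers serve few users on their own, so the cut-set bound does not grow as $\mu$ decreases (see Section~\ref{sec:disc}). We exploit the fact that one placement must serve all the topologies. If the delivery is run on two independent topologies, then the two collections of signals that a user receives must have a large linear span in common. We choose an inner product in which the signals of a typical pair of servers are nearly orthogonal. Since the connections are random, the pairs of servers that share a user behave on average like typical pairs, and this limits the common span.

The closest earlier converse is in the extended version \cite{mglj} of \cite{mgl}. It proves the scheme of \cite{mgl} optimal for uncoded user caches and MDS-coded server storage of capacity $N/\rho$. Related work concerns combination networks, where the topology is known in advance and every $\rho$-subset of the relays serves one user. For these, cut-set bounds are given in \cite{ji}, refinements for uncoded placement in \cite{wan1}, and an MDS-coded scheme in \cite{zy}. The idea of a first delivery round that creates side information for a second one is due to Wan, Ji, Piantanida and Tuninetti \cite{wan2}, whose second round has a multicasting gain of $\rho$. Our scheme combines that idea with the subfile sizes of \cite{mandec}.

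Our lower bound borrows tools from incidence geometry. Changes of basis that spread out a family of vectors go back to Barthe \cite{barthe} and Forster \cite{forster}. They were extended to subspaces, and combined with trace bounds on the rank, in \cite{dh,dgos}. Those works bound the dimension of an arrangement in terms of the fraction of pairs of subspaces that take part in a dependency. In our networks this fraction tends to zero. We handle this with Grothendieck's inequality, following its use for sparse random graphs in \cite{gv}.

\textbf{\textit{Notations}}. We write $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. Sets are in calligraphic font. For subspaces $Y_1,Y_2,\dots$ we put $Y_{\mathcal A}=\sum_{i\in\mathcal A}Y_i$. The conjugate transpose of $B$ is $B^*$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

\section{System Model}

We use the model of \cite{mgl}. There are $P$ servers, $K$ users and $N$ files $W_1,\dots,W_N$, each consisting of $F$ symbols from a field $\mathbb F$. In the placement phase each server stores at most $M_SF$ symbols, and each user caches at most $M_UF$ symbols. We put $\mu\triangleq M_U/N$ and $\alpha\triangleq\rho/P$, and assume throughout that
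\begin{equation}\label{eq:standing}
2\le\rho\le P,\qquad N\ge K,\qquad 0<\mu\le 1/7 .
\end{equation}

After the placement, user $k$ connects to a set $\mathcal Z_k\subseteq[P]$ of $\rho$ servers. These sets are independent and uniformly distributed, and $\tau=(\mathcal Z_1,\dots,\mathcal Z_K)$ is the \textit{topology}. Let $\mathcal K_p$ be the set of users connected to server $p$. User $k$ requests file $d_k$, and all the nodes learn $\tau$ and $\mathbf d=(d_1,\dots,d_K)$. Server $p$ then broadcasts $R_pF$ symbols, computed from its storage, to the users in $\mathcal K_p$. Every user must recover its file from its cache and its $\rho$ received messages. The latencies of successive and simultaneous transmissions are
\[
\Ts(\tau)=\max_{\mathbf d}\sum_{p=1}^PR_p,\qquad
\Tp(\tau)=\max_{\mathbf d}\max_{p}R_p .
\]

A scheme is \textit{linear} if all the stored, cached and transmitted symbols are linear forms in the file symbols. Let $V=V_1\oplus\dots\oplus V_N$ be the space of these forms, where $V_i$ consists of the forms in $W_i$ and has dimension $F$. The cache of user $k$ spans a subspace $\Lambda_k$ with $\dim\Lambda_k\le M_UF$, which depends on neither $\tau$ nor $\mathbf d$. The message of server $p$ spans a subspace $X_p(\tau,\mathbf d)$ of dimension at most $R_pF$. User $k$ can decode exactly when
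\begin{equation}\label{eq:decode}
V_{d_k}\subseteq\Lambda_k+\sum_{p\in\mathcal Z_k}X_p(\tau,\mathbf d).
\end{equation}

We call a linear scheme \textit{characteristic-independent} if linear schemes with the same $F$, memory sizes and message lengths exist over fields of infinitely many characteristics. For example, the scheme of \cite{mgl} works over every field with at least $P$ elements, once XOR is read as addition. We denote by $\Ts^\star$ and $\Tp^\star$ the infima of $\mathbb E[\Ts(\tau)]$ and $\mathbb E[\Tp(\tau)]$ over all $F$ and all characteristic-independent schemes. By the following standard argument, it suffices to prove lower bounds over $\mathbb C$.

\begin{lemma}\label{lem:transfer}
Fix $K,N,P,\rho,M_U$ and $F$. There is a finite set of primes with the following property. If a linear scheme exists over a field whose characteristic is not in this set, then a linear scheme with $M_S=N$ and with messages that are no longer exists over $\mathbb C$.
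\end{lemma}
\begin{proof}
We may take $M_S=N$ and shorten every message to at most $NF$ symbols. This leaves finitely many choices for the list of message lengths, indexed by $(p,\tau,\mathbf d)$. For each list, correct decoding is a finite system of polynomial equations with integer coefficients in the entries of the caching, encoding and decoding matrices. Suppose that this system has no complex solution. By the Nullstellensatz, after clearing denominators, the equations generate an ideal over $\mathbb Z$ that contains a nonzero integer. They then have no solution in any field in which this integer is nonzero. We take the prime divisors of these finitely many integers.
\end{proof}

\section{Coded Storage and Two-Round Delivery Scheme}\label{sec:scheme}

The scheme has a parameter $\beta\in(0,1]$. We take $\mu$ and $\beta$ to be rational, and choose $F$ so that all the lengths below are integers. Other values are approached from below. We apply the following form of the delivery rule of \cite{mandec} twice.

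\begin{lemma}\label{lem:mn}
Let $0<\gamma\le1$, and let each of $q$ receivers want a vector of length $L$. Suppose that the vector of receiver $k$ consists of parts $w_{k,\mathcal J}$, $\mathcal J\subseteq[q]\setminus\{k\}$, where $w_{k,\mathcal J}$ has length $L\gamma^{|\mathcal J|}(1-\gamma)^{q-1-|\mathcal J|}$ and is known to the receivers in $\mathcal J$. Then the sums
\[
\sum_{k\in\mathcal H}w_{k,\mathcal H\setminus\{k\}},\qquad \emptyset\ne\mathcal H\subseteq[q],
\]
have total length at most $L/\gamma$. Receiver $k$ can decode from the sums with $k\in\mathcal H$, which have total length $L$.
\end{lemma}
\begin{proof}
All the terms of the sum for $\mathcal H$ have length $(L/\gamma)\gamma^{|\mathcal H|}(1-\gamma)^{q-|\mathcal H|}$, and the total lengths follow from the binomial theorem. A receiver in $\mathcal H$ knows every term except its own.
\end{proof}

\subsection{Server Storage Placement}

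For $\mathcal B\subseteq[P]$ let $\omega_{\mathcal B}=\beta^{|\mathcal B|}(1-\beta)^{P-|\mathcal B|}$. File $W_i$ is cut into segments $W_{i,\mathcal A}^{\mathcal B}$, for $\mathcal A\subseteq[K]$ and $\mathcal B\subseteq[P]$, of length
\[
\omega_{\mathcal B}\,\mu^{|\mathcal A|}(1-\mu)^{K-|\mathcal A|}F .
\]
Fix a generator matrix of a $(P,\rho)$ Reed--Solomon code. For a vector $w$, let $C^p(w)$ be obtained by cutting $w$ into $\rho$ equal pieces and combining them with the $p$-th column of this matrix. The map $C^p$ is linear, and any $\rho$ of the vectors $C^p(w)$ determine $w$.

Server $p$ stores $W_{i,\mathcal A}^{\mathcal B}$ in full if $p\in\mathcal B$, and stores $C^p(W_{i,\mathcal A}^{\mathcal B})$ otherwise. This takes a capacity of
\begin{equation}\label{eq:storage}
\beta N+(1-\beta)\frac N\rho=\frac N\rho\bigl(1+(\rho-1)\beta\bigr).
\end{equation}

\subsection{User Cache Placement}

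User $k$ caches the segments $W_{i,\mathcal A}^{\mathcal B}$ with $k\in\mathcal A$. They make up a fraction $\mu$ of each file.

\subsection{Delivery Phase}

For $\mathcal B\subseteq[P]$ and nonempty $\mathcal H\subseteq[K]$, define
\[
G_{\mathcal H}^{\mathcal B}=\sum_{k\in\mathcal H}W_{d_k,\mathcal H\setminus\{k\}}^{\mathcal B}.
\]
Fix $\mathcal B$ and apply Lemma~\ref{lem:mn} with $\gamma=\mu$. These messages have total length at most $(1-\mu)\omega_{\mathcal B}F/\mu$. User $k$ needs those with $k\in\mathcal H$, which have total length $(1-\mu)\omega_{\mathcal B}F$.

In the first round, server $p$ sends $G_{\mathcal H}^{\mathcal B}$ for every $\mathcal B\ni p$ and every $\mathcal H$, whether or not $\mathcal H$ contains one of its users. This takes at most $\beta F/\mu$ symbols. If $\beta=1$, the delivery is complete.

Otherwise, user $k$ still lacks the messages $G_{\mathcal H}^{\mathcal B}$ with $k\in\mathcal H$ and $\mathcal B\cap\mathcal Z_k=\emptyset$. In the second round, each server $p\in\mathcal Z_k$ delivers to user $k$ the coded versions $C^p(G_{\mathcal H}^{\mathcal B})$ of these messages, which suffices by the MDS property. The server can compute them by linearity. They form a vector of length
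\[
L=(1-\mu)(1-\beta)^\rho F/\rho .
\]

Let $\chi_p$ be the smallest number of classes into which $\mathcal K_p$ can be split so that, within each class, the sets $\mathcal Z_k\setminus\{p\}$ are pairwise disjoint. Consider a user $k$ and its class. Another user $k'$ of the class has overheard $G_{\mathcal H}^{\mathcal B}$ in the first round whenever $\mathcal B$ meets $\mathcal Z_{k'}\setminus\{p\}$. Regard $\omega$ as a product distribution for $\mathcal B$, and condition on $\mathcal B\cap\mathcal Z_k=\emptyset$. By disjointness, these events are independent for different $k'$, and each has probability
\[
\gamma=1-(1-\beta)^{\rho-1}.
\]
Splitting the vector of user $k$ according to which of these events occur gives the parts required in Lemma~\ref{lem:mn}. Each class is therefore served with at most $L/\gamma\le(1-\gamma)F/(\rho\gamma)$ symbols. Since $\gamma/(1-\gamma)=(1-\beta)^{-(\rho-1)}-1\ge(\rho-1)\beta$, the two rounds give
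\begin{equation}\label{eq:load}
R_p\le\frac\beta\mu+\frac{\chi_p}{\rho(\rho-1)\beta}
\end{equation}
for all $\tau$ and $\mathbf d$. The scheme works over every field with at least $P$ elements, so it is characteristic-independent.

\section{Successive SBS Transmissions}

\subsection{Achievable Latency}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}.

(i) If $K^{1+\varepsilon}\le P^2/\rho^4$ for some $\varepsilon\in(0,1]$, and $M_S\ge\min\{N,\frac N\rho(1+\sqrt{3\mu/\varepsilon})\}$, then
\[
\Ts^\star\le\frac5{\sqrt\varepsilon}\cdot\frac P{\rho\sqrt\mu}.
\]

(ii) If $K\le P^{3/2}/(2\rho^2)$ and $M_S\ge\frac N\rho(1+\sqrt{9\mu/8})$, then $\Ts^\star\le 3P/(\rho\sqrt\mu)$.
\end{theorem}
\begin{proof}
Let $\bar\chi\ge\mathbb E[\chi_p]$, and take $\beta^2=\min\{1,\bar\chi\mu/(\rho(\rho-1))\}$. The capacity \eqref{eq:storage} is then at most $\min\{N,\frac N\rho(1+\sqrt{\bar\chi\mu})\}$. Using \eqref{eq:load} if $\beta<1$, and $R_p\le1/\mu$ if $\beta=1$, we obtain
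\begin{equation}\label{eq:opt}
\mathbb E[\Ts(\tau)]\le 2P\sqrt{\frac{\bar\chi}{\rho(\rho-1)\mu}}\le\sqrt{8\bar\chi}\,\frac P{\rho\sqrt\mu}.
\end{equation}
Say that two users \textit{overlap} if they share at least two servers. Then $\chi_p$ is the chromatic number of the overlap graph on $\mathcal K_p$.

(i) Let $\Delta$ be the maximum degree of the overlap graph on $[K]$, so that $\max_p\chi_p\le1+\Delta$. Given $\mathcal Z_k$, the other users overlap with user $k$ independently, each with probability at most $\binom\rho2\alpha^2\le K^{-1-\varepsilon}/2$. Hence $\Pr(\Delta\ge j)\le K^{1-j\varepsilon}2^{-j}$, which is at most $2^{-j}$ for $j\ge1/\varepsilon$. Summing over $j\ge1$ gives
\begin{equation}\label{eq:chi}
\mathbb E\bigl[\max_p\chi_p\bigr]\le2+1/\varepsilon\le3/\varepsilon .
\end{equation}
We put $\bar\chi=3/\varepsilon$ in \eqref{eq:opt}.

(ii) Two given users belong to $\mathcal K_p$ and overlap with probability at most $(\rho-1)\alpha^3\le\rho^4/P^3$. A chromatic number exceeds the number of edges by at most one, so $\mathbb E[\chi_p]\le1+K^2\rho^4/(2P^3)\le9/8$. We put $\bar\chi=9/8$ in \eqref{eq:opt}.
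\end{proof}

\subsection{Lower Bound for Any Server Storage Capacity}

We begin with two facts about subspaces. The first is a form of the familiar trace bound on the rank (cf.\ \cite{dgos}).

\begin{lemma}\label{lem:gram}
Let $Y_1,\dots,Y_m$ be subspaces of a finite-dimensional complex inner product space, with orthogonal projections $\Pi_1,\dots,\Pi_m$. Then
\[
\sum_{p}\dim Y_p-\dim Y_{[m]}\le\sum_{p\ne p'}\tr(\Pi_p\Pi_{p'}),
\]
where the last sum is over ordered pairs, and each of its terms is nonnegative.
\end{lemma}
\begin{proof}
The image of $S=\sum_p\Pi_p$ lies in $Y_{[m]}$. Every nonzero eigenvalue $x$ of $S$ satisfies $2x-x^2\le1$. Hence
\begin{align*}
\dim Y_{[m]}\ge\rank S&\ge2\tr S-\tr S^2\\
&=\sum_p\dim Y_p-\sum_{p\ne p'}\tr(\Pi_p\Pi_{p'}).
\end{align*}
Finally, $\tr(\Pi_p\Pi_{p'})=\tr\bigl((\Pi_p\Pi_{p'})^*\Pi_p\Pi_{p'}\bigr)\ge0$.
\end{proof}

The second fact says that any family of subspaces can be spread out, once a subspace in which it concentrates has been factored out. This is a variant of the scaling results of \cite{barthe,forster,dh}. We prove the form that we need, using a penalized potential of the kind used for Tyler's estimator \cite{sbp}.

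\begin{lemma}\label{lem:scale}
Let $Y_1,\dots,Y_m$ be subspaces of a finite-dimensional complex vector space $V$, and let $\theta>0$. There exist a subspace $U\subseteq V$ and an inner product on $V/U$ such that
\[
\theta\dim U\le\sum_p\dim(Y_p\cap U)\quad\text{and}\quad\sum_p\Pi_p\preceq\theta I,
\]
where $\Pi_p$ is the orthogonal projection onto the image $\bar Y_p$ of $Y_p$ in $V/U$.
\end{lemma}
\begin{proof}
Let $f(U)=\sum_p\dim(Y_p\cap U)-\theta\dim U$. Among the subspaces that maximize $f$, choose $U$ of the largest dimension. The first claim is the inequality $f(U)\ge f(0)=0$.

If $U'\supsetneq U$, then $f(U')<f(U)$, and $\bar Y_p\cap(U'/U)$ has dimension $\dim(Y_p\cap U')-\dim(Y_p\cap U)$. Thus every nonzero subspace $E$ of $V/U$ satisfies
\begin{equation}\label{eq:stable}
\sum_p\dim(\bar Y_p\cap E)<\theta\dim E .
\end{equation}
Identify $V/U$ with $\mathbb C^\nu$. We may assume that $\nu\ge1$, and discard the indices with $\bar Y_p=0$. Let the columns of $B_p$ form a basis of $\bar Y_p$. For positive definite $\Gamma$, define
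\[
\Phi(\Gamma)=\sum_p\ln\det(B_p^*\Gamma B_p)-\theta\ln\det\Gamma+\tr\Gamma .
\]

We show that $\Phi$ attains its infimum. Write a minimizing sequence as $\Gamma_b=Q_b\,\mathrm{diag}(e^{a_1},\dots,e^{a_\nu})Q_b^*$, where $Q_b$ is unitary and $a_1\ge\dots\ge a_\nu$ depend on $b$. Passing to a subsequence, we may assume that $Q_b\to Q$.

Scan the rows of $Q^*B_p$ from the top, and let $\mathcal J_p$ index the rows that increase the rank. Then $|\mathcal J_p\cap[i:\nu]|$ is the nullity of the matrix formed by the first $i-1$ rows. This equals $\dim(\bar Y_p\cap E_i)$, where $E_i$ is spanned by columns $i,\dots,\nu$ of $Q$. By \eqref{eq:stable},
\[
\sigma_i\triangleq\theta(\nu-i+1)-\sum_p|\mathcal J_p\cap[i:\nu]|>0,\qquad i\in[\nu].
\]
The minor of $Q_b^*B_p$ on the rows $\mathcal J_p$ has a nonzero limit. The Cauchy--Binet formula therefore gives $\ln\det(B_p^*\Gamma_bB_p)\ge\sum_{i\in\mathcal J_p}a_i-O(1)$ as $b\to\infty$. Summing over $p$, and then summing by parts, we get
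\[
\Phi(\Gamma_b)\ge e^{a_1}-\sigma_1a_1+\sum_{i=2}^\nu\sigma_i(a_{i-1}-a_i)-O(1).
\]
The left side is bounded above, and $e^a-\sigma_1a\to\infty$ as $|a|\to\infty$. So $a_1$ and all the gaps $a_{i-1}-a_i$ stay bounded, and a subsequence of $\Gamma_b$ converges to a positive definite minimizer $\Gamma$.

The gradient of $\Phi$ vanishes at $\Gamma$, that is,
\[
\sum_pB_p(B_p^*\Gamma B_p)^{-1}B_p^*=\theta\Gamma^{-1}-I .
\]
Multiply by $\Gamma^{1/2}$ on both sides. It follows that the standard orthogonal projections onto the subspaces $\Gamma^{1/2}\bar Y_p$ add up to $\theta I-\Gamma\preceq\theta I$. This is the second claim for the inner product $\langle x,y\rangle=x^*\Gamma y$.
\end{proof}

Next we state the properties of random connections that we use. We consider two topologies together, and number the servers of the second one from $P+1$ to $2P$. A user is then described by a \textit{double connection set}, that is, a subset of $[2P]$ with $\rho$ elements in $[P]$ and $\rho$ elements in $[P+1:2P]$. We fix the constants
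\[
\eta\triangleq1/100,\qquad C_0\triangleq2^{10}\eta^{-4},
\]
which we have not tried to optimize.

Given double connection sets $\mathcal E_1,\dots,\mathcal E_n$, let $A$ be the $2P\times2P$ matrix with zero diagonal in which $A_{pp'}$ counts the sets that contain both $p$ and $p'$. Let $\bar A$ be the expectation of $A$ when the $n$ sets are independent and uniform. Its entries lie in $[0,n\alpha^2]$. We call $\mathcal E_1,\dots,\mathcal E_n$ \textit{well mixed} if
\begin{itemize}
\item[(a)] every $\mathcal O\subseteq[2P]$ with $|\mathcal O|\le\eta/\alpha$ meets at most $2\eta n$ of the sets, and
\item[(b)] $x^{\mathsf T}(A-\bar A)y\le16\rho^2\sqrt{nP}$ for all $x,y\in\{\pm1\}^{2P}$.
\end{itemize}

\begin{lemma}\label{lem:mixed}
If $n\ge C_0P$, then $n$ independent uniform double connection sets are well mixed with probability at least $1-2e^{-5P}$.
\end{lemma}
\begin{proof}
A fixed set $\mathcal O$ as in (a) meets each $\mathcal E_g$ with probability at most $\alpha|\mathcal O|\le\eta$. By Hoeffding's inequality it violates (a) with probability at most $e^{-2\eta^2n}\le e^{-8P}$. For fixed $x,y$, the quantity $x^{\mathsf T}Ay$ is a sum of $n$ independent terms in $[-4\rho^2,4\rho^2]$. By the same inequality it violates (b) with probability at most $e^{-8P}$. There are at most $2^{4P}<e^{3P}$ choices in each case.
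\end{proof}

We also need Grothendieck's inequality, whose constant is less than $2$ \cite{krivine}. It states that, for a real square matrix $M$ and vectors $u_p$ in a real Hilbert space,
\begin{equation}\label{eq:groth}
\sum_{p,p'}M_{pp'}\langle u_p,u_{p'}\rangle\le2\max_p\|u_p\|^2\max_{x,y}x^{\mathsf T}My,
\end{equation}
where $x$ and $y$ range over all sign vectors. The constant does not depend on the dimension of the space, which is why our bound does not depend on $F$.

The following lemma is the core of the argument. For the main theorem we need only $h=1$ and $n=K$.

\begin{lemma}\label{lem:core}
Assume \eqref{eq:standing}, and consider a linear scheme over $\mathbb C$ and two topologies $\tau,\tau'$. Let $1\le h\le1/(7\mu)$ and $n\ge C_0\rho^4P/\mu$. Suppose that there are $n$ disjoint groups of $h$ users each, that all the users of group $g$ have the same double connection set $\mathcal E_g$, and that $\mathcal E_1,\dots,\mathcal E_n$ are well mixed. Then
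\[
\Ts(\tau)+\Ts(\tau')\ge0.256\,\frac P\rho\sqrt{\frac h\mu}.
\]
\end{lemma}
\begin{proof}
\textit{Step 1: The demands.} Let $\ell=\lceil6M_U\rceil$ and $\lambda=h\ell/N$. Since $M_U=\mu N\ge\mu n\ge C_0$, we have $\ell\le6.25M_U$, and hence $\mu\le\lambda\le1$. Number the files modulo $N$, and assign to group $g$ the $h\ell$ files
\[
\mathcal D_g=\{\lfloor gN/n\rfloor+1,\dots,\lfloor gN/n\rfloor+h\ell\}.
\]
The points $gN/n$ are equally spaced on a circle of length $N$. A given file lies in $\mathcal D_g$ exactly when $gN/n$ falls in a certain half-open arc of length $h\ell$. So each file lies in at most $\lceil n\lambda\rceil\le(1+\eta)n\lambda$ of the sets $\mathcal D_g$.

Choose demand vectors $\mathbf d^1,\dots,\mathbf d^\ell$ in which the members of each group $g$ together request all the files in $\mathcal D_g$. For $p\in[P]$ put
\[
Y_p=\sum_{j=1}^\ell X_p(\tau,\mathbf d^j),\qquad Y_{P+p}=\sum_{j=1}^\ell X_p(\tau',\mathbf d^j).
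\]
Their total dimension satisfies
\begin{equation}\label{eq:r}
r\triangleq\sum_{p=1}^{2P}\dim Y_p\le\ell F\bigl(\Ts(\tau)+\Ts(\tau')\bigr).
\end{equation}

\textit{Step 2: The inner product.} Apply Lemma~\ref{lem:scale} to $Y_1,\dots,Y_{2P}$ with $\theta=\sqrt\lambda/\alpha$. A bar over a subspace denotes its image in $V/U$. Let $r_0=\sum_p\dim(Y_p\cap U)$ and $S=\sum_p\Pi_p$. Then $\tr S=r-r_0$ and $0\preceq S\preceq\theta I$, so that
\begin{equation}\label{eq:scaled}
\lambda\dim U\le\alpha\sqrt\lambda\,r_0,\qquad
\alpha^2\tr S^2\le\alpha\sqrt\lambda\,(r-r_0).
\end{equation}
Let $\mathcal O$ be the set of indices $p$ with $\dim Y_p>\alpha r/\eta$. It has at most $\eta/\alpha$ elements. By property (a), the set $\mathcal G=\{g:\mathcal E_g\cap\mathcal O=\emptyset\}$ has at least $(1-2\eta)n$ elements. We will bound
\[
\Sigma\triangleq\sum_{g\in\mathcal G}\ \sum_{p\ne p'\in\mathcal E_g}\tr(\Pi_p\Pi_{p'})
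\]
from both sides.

\textit{Step 3: Decodability makes $\Sigma$ large.} Fix a group $g$. Let $\mathcal Z$ and $\mathcal Z'$ be the two halves of $\mathcal E_g$, and let $\Lambda$ be the sum of the cache subspaces of its members. Then $\dim\Lambda\le hM_UF\le h\ell F/6$. By \eqref{eq:decode} we have $\bar V_{\mathcal D_g}\subseteq\bar\Lambda+\bar Y_{\mathcal Z}$. Hence $\bar V_{\mathcal D_g}\cap\bar Y_{\mathcal Z}$ has codimension at most $h\ell F/6$ in $\bar V_{\mathcal D_g}$. The same holds for $\mathcal Z'$. As $\dim\bar V_{\mathcal D_g}=h\ell F-\dim(U\cap V_{\mathcal D_g})$, we obtain
\begin{equation}\label{eq:inter}
\dim(\bar Y_{\mathcal Z}\cap\bar Y_{\mathcal Z'})\ge\tfrac23h\ell F-\dim(U\cap V_{\mathcal D_g}).
\end{equation}
On the other hand, Lemma~\ref{lem:gram} gives
\begin{align}
\dim(\bar Y_{\mathcal Z}\cap\bar Y_{\mathcal Z'})&\le\sum_{p\in\mathcal E_g}\dim\bar Y_p-\dim\bar Y_{\mathcal E_g}\nonumber\\
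&\le\sum_{p\ne p'\in\mathcal E_g}\tr(\Pi_p\Pi_{p'}).\label{eq:inter2}
\end{align}

To control the last term of \eqref{eq:inter}, let $c_i(E)$ be the dimension of the projection of $E\cap V_{[i]}$ onto the summand $V_i$, for any subspace $E\subseteq V$. Then $\dim E=\sum_ic_i(E)$. Moreover, $c_i(U\cap V_{\mathcal D_g})$ is at most $c_i(U)$, and it is zero for $i\notin\mathcal D_g$. By Step 1,
\[
\sum_{g}\dim(U\cap V_{\mathcal D_g})\le\sum_g\sum_{i\in\mathcal D_g}c_i(U)\le(1+\eta)n\lambda\dim U.
\]
Summing \eqref{eq:inter} and \eqref{eq:inter2} over $\mathcal G$, and using \eqref{eq:scaled}, we get
\begin{equation}\label{eq:low}
\Sigma\ge\tfrac23(1-2\eta)nh\ell F-(1+\eta)n\alpha\sqrt\lambda\,r_0 .
\end{equation}

\textit{Step 4: Mixing makes $\Sigma$ small.} The self-adjoint operators on $V/U$ form a real Hilbert space with $\langle u,v\rangle=\tr(uv)$. Let $u_p=\Pi_p$ for $p\notin\mathcal O$, and $u_p=0$ for $p\in\mathcal O$. Then $\|u_p\|^2\le\alpha r/\eta$, and $0\le\langle u_p,u_{p'}\rangle\le\tr(\Pi_p\Pi_{p'})$ for all $p,p'$. Splitting $A$ as $\bar A+(A-\bar A)$, and using \eqref{eq:groth} with property (b) for the second part, we get
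\begin{align*}
\Sigma&\le\sum_{p,p'}A_{pp'}\langle u_p,u_{p'}\rangle\\
&\le n\alpha^2\tr S^2+\frac{2\alpha r}\eta\cdot16\rho^2\sqrt{nP}.
\end{align*}
Since $n\lambda\ge n\mu\ge2^{10}\eta^{-4}\rho^4P$, the last term is at most $\eta n\alpha\sqrt\lambda\,r$. By \eqref{eq:scaled},
\begin{equation}\label{eq:up}
\Sigma\le n\alpha\sqrt\lambda\,(r-r_0+\eta r).
\end{equation}

\textit{Step 5: Conclusion.} From \eqref{eq:low}, \eqref{eq:up} and $r_0\le r$ we obtain
\[
\tfrac23(1-2\eta)h\ell F\le(1+2\eta)\alpha\sqrt\lambda\,r,
\]
so that $r\ge0.64\,h\ell F/(\alpha\sqrt\lambda)$. By \eqref{eq:r} and $\ell\le6.25\mu N$,
\[
\Ts(\tau)+\Ts(\tau')\ge\frac{0.64}\alpha\sqrt{\frac{hN}\ell}\ge\frac{0.256}\alpha\sqrt{\frac h\mu}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing} and $K\ge C_0\rho^4P/\mu$. For every $M_S$ and $F$, every linear scheme over a field of characteristic zero satisfies
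\[
\mathbb E[\Ts(\tau)]\ge\frac P{8\rho\sqrt\mu}.
\]
The same holds in every prime characteristic outside a finite set, which depends on $K,N,P,\rho,M_U$ and $F$. In particular, $\Ts^\star\ge P/(8\rho\sqrt\mu)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:transfer} we may work over $\mathbb C$. Draw $\tau$ and $\tau'$ independently. By Lemma~\ref{lem:mixed}, the $K$ double connection sets are well mixed with probability at least $1-2e^{-10}$. Lemma~\ref{lem:core} with $h=1$ and $n=K$ then gives
\[
2\,\mathbb E[\Ts(\tau)]\ge(1-2e^{-10})\frac{0.256\,P}{\rho\sqrt\mu}\ge\frac P{4\rho\sqrt\mu}.\qedhere
\]
\end{proof}

For $K\ge C_0\rho^4P/\mu$, this determines $\Ts^\star$ within a factor of $40/\sqrt\varepsilon$ under the conditions of Theorem~\ref{thm:upper}(i), and within a factor of $24$ under those of Theorem~\ref{thm:upper}(ii).

\subsection{Two Connections per User}

The upper bound in Theorem~\ref{thm:upper}(i) deteriorates as $K$ approaches $P^2$. For $\rho=2$ we show that this loss cannot be avoided within our class.

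\begin{theorem}\label{thm:two}
Fix $\mu\in(0,1/7]$ and $\kappa>1$. Let $\rho=2$, $K=\lceil P^\kappa\rceil$, $N\ge K$ and $M_S=N$. Define
\[
\psi=\begin{cases}
\min\Bigl\{\dfrac1\mu,\ \dfrac1{\sqrt{(2-\kappa)\mu}}\Bigr\},&1<\kappa<2,\\[2mm]
1/\mu,&\kappa\ge2 .
\end{cases}
\]
Then $P\psi/60\le\Ts^\star\le4P\psi$ for all sufficiently large $P$.
\end{theorem}
\begin{proof}
The scheme of Section~\ref{sec:scheme} with $\beta=1$ gives $\Ts^\star\le P/\mu$. If $\kappa<2$, take $\varepsilon=(2-\kappa)/2$. Then $\kappa(1+\varepsilon)<2$, so Theorem~\ref{thm:upper}(i) applies for large $P$. It gives $\Ts^\star\le4P/\sqrt{(2-\kappa)\mu}$, which completes the upper bound.

For the lower bound we again work over $\mathbb C$. Let $h$ be the largest integer with $h\le1/(7\mu)$ and $h(2-\kappa)<1$. Then $h\ge1$. By maximality, $2h>1/(7\mu)$ or $2h(2-\kappa)\ge1$. In both cases $h/\mu\ge\psi^2/14$. Let $n=\lceil16C_0P/\mu\rceil$.

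A topology partitions the users according to their pair of servers. Let $J$ be the number of parts with at least $h$ users. The number of users on a given pair is binomial with parameters $K$ and $1/\binom P2$. So $\mathbb E[J]$ is at least of order $P^{2-h(2-\kappa)}$ if $\kappa<2$, and of order $P^2$ otherwise. In both cases $\mathbb E[J]/P\to\infty$. The events that different pairs receive at least $h$ users are negatively correlated, as in any balls-and-bins experiment \cite{dr}. Thus $\mathrm{Var}(J)\le\mathbb E[J]$, and $\Pr(J\ge n)\to1$ by Chebyshev's inequality.

Obtain $\tau'$ from $\tau$ by applying an independent uniform permutation to the $\binom P2$ pairs. Then $\tau'$ has the same distribution as $\tau$, and induces the same partition. Condition on a partition with $J\ge n$, and select $n$ groups of $h$ users from $n$ different parts. Each of $\tau$ and $\tau'$ assigns uniformly random distinct pairs to these groups, independently of the other.

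The sets $\mathcal E_1,\dots,\mathcal E_n$ are therefore distributed as independent uniform sets, conditioned on the event that no pair is repeated in either half. This event has probability $\prod_{i<n}\bigl(1-i/\binom P2\bigr)^2$, which stays bounded away from zero because $n=O(P)$. By Lemma~\ref{lem:mixed}, the sets are well mixed with conditional probability $1-O(e^{-5P})$. Lemma~\ref{lem:core} now gives, for large $P$,
\[
\Ts^\star\ge\frac P{16}\sqrt{\frac h\mu}\ge\frac{P\psi}{16\sqrt{14}}\ge\frac{P\psi}{60}.\qedhere
\]
\end{proof}

\section{Simultaneous SBS Transmissions}

The scheme of Section~\ref{sec:scheme} spreads the load evenly enough to be order-optimal in our class for parallel transmissions as well.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower}, we have $\Tp^\star\ge1/(8\rho\sqrt\mu)$. Under those of Theorem~\ref{thm:upper}(i), we have $\Tp^\star\le5/(\rho\sqrt{\varepsilon\mu})$. Under those of Theorem~\ref{thm:two}, we have $\psi/60\le\Tp^\star\le4\psi$ for all sufficiently large $P$.
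\end{corollary}
\begin{proof}
The lower bounds follow from $\Tp(\tau)\ge\Ts(\tau)/P$. For the upper bounds, take the maximum over $p$ in \eqref{eq:load}, or in $R_p\le1/\mu$ if $\beta=1$. Since \eqref{eq:chi} bounds the expected maximum of $\chi_p$, the computation in \eqref{eq:opt} applies without the factor $P$.
\end{proof}

\section{Results and Discussions}\label{sec:disc}

We first compare with the scheme of \cite{mgl}. Let $t=K\mu$ be an integer with $t\ge P$, and let $M_S=N/(\rho-z)$ with $z\in[0:\rho-1]$. For each set $\mathcal H$ of $t+1$ users, that scheme selects a cover, namely a set of servers that contains $\rho-z$ servers of every user in $\mathcal H$. Each server of the cover sends $F/\bigl((\rho-z)\binom Kt\bigr)$ symbols. By Markov's inequality, a fixed set of at most $(\rho-z)P/(2\rho)$ servers covers a given user with probability at most $1/2$. Hence, with probability at least $1-2^{P-t-1}\ge1/2$, no such set covers $\mathcal H$. The average latency of successive transmissions is therefore at least
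\[
\frac P{4\rho}\cdot\frac{K-t}{t+1}
\]
for every $z$, which is of order $P/(\rho\mu)$. The choice of covers thus gains at most a constant factor in this regime, whereas overheard messages gain a factor of order $1/\sqrt\mu$ in sparse networks.

As an example, let $\rho=2$, $\mu=10^{-4}$, $K\approx P^{5/4}$, and let $P$ be large. At $M_S=N/2$ the scheme of \cite{mgl} has a latency of about $5000P$. With $1.1\%$ more storage, Theorem~\ref{thm:upper}(ii) gives at most $150P$. By Theorem~\ref{thm:lower}, no characteristic-independent scheme goes below $6.25P$, even with $M_S=N$.

We next compare with the cut-set bounds. Fix $\rho$ and $\mu$, and let $K=\lceil P^\kappa\rceil$ with $1<\kappa<2$. Let $u(\mathcal V)$ be the number of users all of whose servers lie in $\mathcal V\subseteq[P]$. The cut-set argument bounds $\sum_{p\in\mathcal V}R_p$ from below by the optimal single-server latency for $u(\mathcal V)$ users, which is at most $\min\{u(\mathcal V),1/\mu\}$. For fixed $v$ and $u$, the expected number of sets of $v$ servers with $u(\mathcal V)\ge u$ is $O(P^{v-u(2-\kappa)})$. So, with probability tending to one, every set of at most $1/\mu$ servers has $u(\mathcal V)\le|\mathcal V|/(2-\kappa)$. The loads $R_p=1/(2-\kappa)$ then satisfy all the cut-set constraints, regardless of $\mu$. Theorem~\ref{thm:lower} exceeds the resulting bound by a factor that is unbounded as $\mu\to0$.

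Our results have three limitations. First, the lower bound relies on inner products, and it reaches finite fields only through Lemma~\ref{lem:transfer}. It does not exclude a better nonlinear scheme, or a better linear scheme that works only in characteristic $2$, say. Second, the constant $C_0$ is far too large for the bound to apply to networks of practical size. Third, for $\rho\ge3$ and $K$ of order $P^2$ or more, Theorem~\ref{thm:lower} remains valid under its stated conditions, but we do not claim that it is tight.

\section{Conclusions}

We have determined, up to a constant factor, the lowest latency that characteristic-independent linear schemes can reach with spare server storage in a sparse random network with many users per server. For $\mu\le1/7$, the optimal latency is of order $P/(\rho\sqrt\mu)$ with successive transmissions, and of order $1/(\rho\sqrt\mu)$ with simultaneous transmissions. A relative storage overhead of order $\sqrt\mu$ attains it, and storing the whole library at every server does not improve its order. Whether the same lower bound holds in every characteristic, and for nonlinear schemes, remains open.

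\begin{thebibliography}{16}

\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{mandec} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.

\bibitem{mgl} N.~Mital, D.~G\"und\"uz, and C.~Ling, ``Coded caching in a multi-server system with random topology,'' in \emph{Proc. IEEE WCNC}, 2018, arXiv:1712.00649.

\bibitem{mglj} N.~Mital, D.~G\"und\"uz, and C.~Ling, ``Coded caching in a multi-server system with random topology,'' extended version, arXiv:2003.05058, 2020.

\bibitem{ji} M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015, pp.~695--699.

\bibitem{wan1} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.

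\bibitem{zy} A.~A. Zewail and A.~Yener, ``Coded caching for combination networks with cache-aided relays,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{wan2} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: A novel delivery by leveraging the network topology,'' arXiv:1802.10479, 2018.

\bibitem{barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.

\bibitem{forster} J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~65, no.~4, 2002.

\bibitem{dh} Z.~Dvir and G.~Hu, ``Sylvester--Gallai for arrangements of subspaces,'' arXiv:1412.0795.

\bibitem{dgos} Z.~Dvir, A.~Garg, R.~Oliveira, and J.~Solymosi, ``Rank bounds for design matrices with block entries and geometric applications,'' \emph{Discrete Analysis}, 2018, arXiv:1610.08923.

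\bibitem{gv} O.~Gu\'edon and R.~Vershynin, ``Community detection in sparse networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields}, vol.~165, 2016.

\bibitem{sbp} Y.~Sun, P.~Babu, and D.~P. Palomar, ``Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~19, 2014.

\bibitem{krivine} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Adv. Math.}, vol.~31, 1979.

\bibitem{dr} D.~Dubhashi and D.~Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures Algorithms}, vol.~13, no.~2, 1998.

\end{thebibliography}

\end{document}
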